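\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\test}{\mathsf{T}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fnp}{\mathrm{FNP}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{{\bf\Large Multiple Hypothesis Tests Controlling Generalized Error Rates with Optimal Sample Size for Dependent Sequential Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartroff (2018) gave sequential tests of $J$ hypotheses that keep the tail probabilities of the false discovery and nondiscovery proportions below $\alpha$ and $\beta$ under arbitrary dependence between the data streams. We obtain the same guarantee from the same kind of component tests with the smallest possible order of sample size. Let $L=\log\{1/\min(\alpha,\beta)\}$. In the original sampling format, we show that the critical values need not depend on $J$. For simple hypotheses, the resulting procedure is first-order minimax in that format, uniformly in $J$, with expected total sample size of order $JL$. When streams can be paused, a random audit reduces this to order $J+L\min(J,L)$, and we prove that no procedure does better. Thus error probabilities as small as $e^{-\sqrt J}$ cost only a bounded number of observations per stream. When $J\log J=o(L^2)$ and $\log\alpha$ and $\log\beta$ are comparable, we also determine the optimal leading constant and attain it under every joint distribution.
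\end{abstract}

\section{Introduction and Summary}\label{sec:intro}

When many hypotheses are tested, a few errors are usually tolerable. The $k$-FWER is the probability of at least $k$ false rejections (Hommel and Hoffmann, 1988; Lehmann and Romano, 2005). The $\gamma$-FDP is the probability that the false discovery proportion (FDP) exceeds $\gamma$. For fixed samples and arbitrary dependence, procedures controlling these rates were given by Lehmann and Romano (2005) and Romano and Shaikh (2006a,b). Later developments include Guo, He, and Sarkar (2014), the closed testing theory of Goeman, Hemerik, and Solari (2021), and the e-value methods of Vovk and Wang (2023).

For sequential data, Bartroff (2018) constructed stepdown and stepup procedures that control the $\gamma$-FDP together with its analog for the false nondiscovery proportion (FNP), whatever the dependence between the streams. That result is our starting point. De and Baron (2015) treated the $k$-FWER, and Hankin and Bartroff (2024) the false discovery rate (FDR) under arbitrary dependence. The optimality theory of Song and Fellouris (2019), He and Bartroff (2021), and Liu and Song (2026) concerns independent streams stopped at a common time. Roy, De, and Bhandari (2023) obtained a stopping time with a finite limit as $J\to\infty$, for FDR criteria in a two-group model. Adaptive allocation among streams under FDR control was studied by Jamieson and Jain (2018), Xu, Wang, and Ramdas (2021), and Lin et al.\ (2026). To our knowledge, the number of observations needed for joint FDP and FNP control under arbitrary dependence has not been determined.

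This paper determines it. We give three procedures whose error control requires only a valid sequential test for each stream. To compare them, consider simple hypotheses with fixed positive tolerances for the FDP and FNP, whose sum is below one. Call a procedure \emph{lockstep} if, like those of Bartroff (2018), it samples every undecided stream at every time. The worst-case expected total sample sizes have the following orders.
\begin{center}
\begin{tabular}{ll}\hline
Stepdown procedure of Bartroff (2018) & at least $J(L+\log J)$\\
Stepup procedure of Bartroff (2018) & at least $J(L+\log\log J)$\\
Quorum procedure, optimal among lockstep procedures & $JL$\\
Audit procedure, optimal among all procedures & $J+L\min(J,L)$\\\hline
\end{tabular}
\end{center}
The first two rows refer to the step values recommended in that paper. The third row shows that no lockstep procedure, whether based on step values, closed testing, or e-values, can match the fourth when $J$ and $L$ are both large. Our third procedure, the graded audit, attains the optimal leading constant in a wide range and also applies to the $k$-FWER.

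Several ingredients are borrowed. The bound on false rejections by Markov's inequality is that of Lehmann and Romano (2005). Certifying a list by inspecting a random part of it comes from acceptance sampling (Dodge and Romig, 1929) and election auditing (Stark, 2008). Finding a candidate cheaply and then verifying it is a known strategy for bandits (Karnin, 2016), where accurate tests on a random subsample also lead to squared logarithms (Aziz et al., 2018). Spending the error tolerance on hypotheses left unresolved is an idea of Song and Fellouris (2019). Our lower bound adapts the classical representation of a supermartingale by a random lifetime (F\"ollmer, 1972).

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:procs} defines the procedures and states their error control, and Section~\ref{sec:ess} states their optimality. Section~\ref{sec:conc} discusses limitations. The proofs are collected in Section~\ref{sec:proofs}.

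\section{Setup}\label{sec:setup}

\subsection{Data Streams, Hypotheses, and Error Metrics}

Let $J\ge2$ and $[J]=\{1,\ldots,J\}$. Stream $j\in[J]$ is a sequence $X_1^{(j)},X_2^{(j)},\ldots$, about whose distribution we have disjoint null and alternative hypotheses $H^{(j)}$ and $G^{(j)}$. Let $\mT$ be the set of $j$ for which $H^{(j)}$ holds, and $\mF$ the set for which $G^{(j)}$ holds. Nothing is assumed about the dependence between streams, at equal or at different times.

A \emph{procedure} may use a random seed independent of the data. At each step, based on the seed and the observations read so far, it either reads the next observation of a stream of its choice or stops. On stopping, it rejects the null hypotheses in a set $\mR\subseteq[J]$ and accepts the others. Let $N_j$ be the number of observations read from stream $j$, and let $N=\sum_jN_j$. A procedure is \emph{lockstep} if its decisions are final when made and, at each time $n$, it reads the $n$th observation of every stream that is still undecided.

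Put
\[
\fdp=\frac{|\mR\cap\mT|}{|\mR|\vee1},\qquad \fnp=\frac{|\mR^c\cap\mF|}{|\mR^c|\vee1}.
\]
Given $\alpha,\beta\in(0,1)$ and $\gamma_1,\gamma_2\in[0,1)$, a procedure is \emph{valid} if, under every joint distribution of the streams, it stops almost surely and
\begin{equation}\label{valid}
P(\fdp>\gamma_1)\le\alpha,\qquad P(\fnp>\gamma_2)\le\beta.
\end{equation}
We write
\[
L_1=\log(1/\alpha),\quad L_2=\log(1/\beta),\quad L=L_1\vee L_2,\quad\gamma=\gamma_1\wedge\gamma_2.
\]

The graded audit handles a more general requirement. Let $d_1,d_2$ be integer-valued functions with $0\le d_i(R)\le R$ for $R=0,\ldots,J$. The requirement is
\begin{equation}\label{valid.d}
P\big(|\mR\setminus\mT|<d_1(|\mR|)\big)\le\alpha,\qquad P\big(|\mR^c\setminus\mF|<d_2(|\mR^c|)\big)\le\beta.
\end{equation}
The choice $d_i(R)=\lceil(1-\gamma_i)R\rceil$ gives \eqref{valid}. The choice $d_i(R)=(R-k_i+1)^+$ gives control of the type~I $k_1$-FWER and the type~II $k_2$-FWER.

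\subsection{Component Tests}\label{sec:tests}

For each stream $j$ and the levels $a,b\in(0,1)$ that we use, we assume a sequential test $\test_j(a,b)$ based on that stream alone. Its sample size $\tau_j(a,b)$ is almost surely finite. It rejects with probability at most $a$ under $H^{(j)}$ and accepts with probability at most $b$ under $G^{(j)}$. The critical values $A_1^{(j)},B_1^{(j)}$ assumed by Bartroff (2018) define such a test, at levels equal to the first step values.

Every test starts from the first observation of its stream and reuses observations already read. Its outcome is therefore a function of the data, defined whether or not the procedure runs it.

\section{Procedures Controlling Type~I and II Generalized Error Rates}\label{sec:procs}

\subsection{A Lockstep Procedure with Critical Values Free of $J$}

Step procedures need small step values because a short list of rejections tolerates few mistakes. When the FNP has a positive tolerance, a short list is never needed, since one may accept everything instead.

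Let $\gamma>0$. In each stream run the single test $\test_j(a,b)$, with sample size $\tau_j$, where
\begin{equation}\label{ab}
a=\alpha\gamma_1\gamma_2/3,\qquad b=\beta\gamma_1\gamma_2/3.
\end{equation}
Let $U_n$ and $W_n$ count the tests that have rejected and accepted, respectively, by time $n$. The \textbf{Quorum Procedure} samples all streams until the first time $T$ at which one of the following cases holds, and applies the first case that does.
\begin{enumerate}
\item If $U_T\ge\gamma_2J/3$ and $W_T\ge\gamma_1J/3$, decide each $H^{(j)}$ by its own test, at time $T\vee\tau_j$.
\item If $W_T\ge(1-2\gamma_2/3)J$, accept all null hypotheses.
\item If $U_T\ge(1-2\gamma_1/3)J$, reject all null hypotheses.
\end{enumerate}

\begin{theorem}\label{thm:quorum}
Fix $\alpha,\beta,\gamma_1,\gamma_2\in(0,1)$. The quorum procedure satisfies \eqref{valid} regardless of the dependence between the streams. Moreover, for every $t\ge0$,
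\begin{equation}\label{quorum.N}
N\le Jt+(1+3/\gamma)\sum_{j=1}^J(\tau_j-t)^+.
\end{equation}
\end{theorem}

\subsection{An Audit Procedure}\label{sec:audit}

The next procedure screens all streams with inexpensive tests and applies accurate tests only to a random sample. Let $\gamma>0$. For $A\subseteq[J]$ define its \emph{rounding} by
\[
\rho(A)=\begin{cases}\emptyset,&|A|\le\gamma_2J/8,\\ [J],&|A^c|\le\gamma_1J/8,\\ A,&\text{otherwise.}\end{cases}
\]
Let $A_r$ be the set of $j$ for which $\test_j(e^{-r},e^{-r})$ rejects. Put
\[
r_0=\lceil L+\log(2J)\rceil,\qquad A^*=A_{r_0},\qquad m_r=\lceil12(L+r)/\gamma\rceil.
\]
Round $r=1,\ldots,r_0-1$ of the \textbf{Audit Procedure} is as follows.
\begin{enumerate}
\item Find $A_r$ and set $\mR_r=\rho(A_r)$.
\item Draw $m_r$ indices from $\mR_r$ and $m_r$ from $\mR_r^c$, uniformly and with replacement, making no draws from an empty set. For each index $j$ drawn, run $\test_j(e^{-r_0},e^{-r_0})$ to learn whether $j\in A^*$.
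\item The round \emph{passes} if at most $\gamma_1m_r/2$ of the draws from $\mR_r$ lie outside $A^*$, and at most $\gamma_2m_r/2$ of the draws from $\mR_r^c$ lie in $A^*$. In that case, stop with $\mR=\mR_r$.
\end{enumerate}
If no round passes, round $r_0$ finds $A^*$ and stops with $\mR=A^*$.

\begin{theorem}\label{thm:audit}
Fix $\alpha,\beta,\gamma_1,\gamma_2\in(0,1)$. The audit procedure satisfies \eqref{valid} regardless of the dependence between the streams.
\end{theorem}

\subsection{A Graded Audit Procedure}

Each successful check makes it less likely that a bad list has escaped detection, so later checks can be less accurate. For integers $0\le d\le n$ and $i\ge0$, let
\begin{equation}\label{q}
q_i(n,d)=\prod_{l=0}^{i-1}\frac{d-1-l}{n-l}\quad\text{if }i<d,\qquad q_i(n,d)=0\quad\text{if }i\ge d.
\end{equation}
If fewer than $d$ of $n$ items are good, then $i\le d$ draws without replacement are all good with probability at most $q_i(n,d)$. For real $x$ define
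\[
\Psi(n,d,x)=\sum_{i=0}^{d-1}\{x+\log q_i(n,d)\}^+,
\]
with $\Psi(n,d,x)=\infty$ if $d>n$. This function is nonincreasing in $n$. Given positive weights $I_0,I_1$ and $s\in\{0,\ldots,J\}$, define
\begin{equation}\label{Phi}
\Phi(s;x_1,x_2)=\min_{0\le R\le J}\left\{\frac{\Psi(R\wedge s,\,d_1(R),\,x_1)}{I_1}+\frac{\Psi((J-R)\wedge(J-s),\,d_2(J-R),\,x_2)}{I_0}\right\}.
\end{equation}
The minimum is finite, as $R=s$ shows. Write $\Phi(s)=\Phi(s;L_1,L_2)$, and let $R(s)$ be the smallest minimizer for $\Phi(s)$.

With $\eta=1/\{J(1+L)^2\}$, the \textbf{Graded Audit Procedure} is as follows.
\begin{enumerate}
\item Let $A$ be the set of $j$ for which $\test_j(\eta,\eta)$ rejects, and let $R=R(|A|)$. By a fixed rule, choose a set $\mR_0$ of size $R$ that is a subset or a superset of $A$.
\item Let $n=|\mR_0\cap A|$ and $q_i=q_i(n,d_1(R))$. Let $m$ be the least $i$ with $q_i\le\alpha/4$. Draw $j_0,\ldots,j_{m-1}$ uniformly without replacement from $\mR_0\cap A$, and run
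\[
\test_{j_i}(a_i,\eta),\qquad\text{where }a_i=\frac{\alpha}{4(J+1)^3q_i}.
\]
This audit passes if all $m$ tests reject.
\item Audit $\mR_0^c\cap A^c$ in the same way, with $d_2(J-R)$ and $\beta$ in place of $d_1(R)$ and $\alpha$, and with the two levels of each test interchanged. This audit passes if all its tests accept.
\item If both audits pass, stop with $\mR=\mR_0$. Otherwise decide each $H^{(j)}$ by $\test_j(\alpha/(2J),\beta/(2J))$.
\end{enumerate}

\begin{theorem}\label{thm:graded}
Fix $\alpha,\beta\in(0,1)$, any $d_1,d_2$, and any positive weights. The graded audit procedure satisfies \eqref{valid.d} regardless of the dependence between the streams.
\end{theorem}

\section{Expected Sample Size and Optimality}\label{sec:ess}

\subsection{Simple vs.\ Simple Hypotheses}

In this section, each stream is i.i.d.\ with density $h$ under its null and $g$ under its alternative. We assume that $\log(g/h)$ has a finite second moment under both densities, and that
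\[
I_1=E_g\log(g/h)>0,\qquad I_0=E_h\log(h/g)>0.
\]
These numbers are the weights in \eqref{Phi}. Let $\mP(\mF)$ be the set of all joint distributions under which the streams in $\mF$ follow the alternative and the others follow the null. Let $\mP$ be the union of these sets. Validity means validity over $\mP$. We assume $\alpha,\beta\le1/4$, so that $L>1$.

Let $\Lambda^{(j)}(n)=\sum_{i\le n}\log\{g(X_i^{(j)})/h(X_i^{(j)})\}$. We take $\test_j(a,b)$ to be the sequential probability ratio test that stops when $\Lambda^{(j)}(n)\notin(\log b,-\log a)$. Its error probabilities are at most $a$ and $b$ (Wald, 1947).

\subsection{Lockstep Procedures}

\begin{theorem}\label{thm:lock}
Fix $\gamma_1,\gamma_2\in(0,1)$ and $\eps\in(0,1)$. Every valid lockstep procedure has
\[
\sup_{P\in\mP}\frac{E_PN}{J}\ge\frac{(1-\beta)L_1-\log2}{I_1}\vee\frac{(1-\alpha)L_2-\log2}{I_0}.
\]
The quorum procedure has
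\[
\sup_{P\in\mP}\frac{E_PN}{J}\le(1+\eps)\left(\frac{L_1}{I_1}\vee\frac{L_2}{I_0}\right)+C,
\]
where $C$ depends only on $\eps,\gamma_1,\gamma_2,g,h$. Hence the quorum procedure is asymptotically minimax among lockstep procedures as $\alpha,\beta\to0$, uniformly in $J$.
\end{theorem}

\begin{remark}\label{rem:compare}
The procedures of Bartroff (2018) do not have this property. The recommended type~I step values are $\alpha\delta_j/D_1$ for the stepdown procedure and $\alpha\delta_j/D_2$ for the stepup procedure, where
\[
\delta_j=\frac{\lfloor\gamma_1j\rfloor+1}{J+\lfloor\gamma_1j\rfloor+1-j}\ge\frac{\gamma_1j}{J}.
\]
The type~II values are analogous. Taking $v=J$ in the maxima that define $D_1$ and $D_2$ there gives
\[
D_1\ge1,\qquad D_2\ge1+J\sum_{j<J}\frac{\delta_j}{j(j+1)}\ge1+\gamma_1\sum_{j=2}^J\frac1j.
\]
Suppose all streams are identical and use the same statistic. The stepdown procedure then makes no decision before a test with error probabilities at most $\alpha/J$ and $\beta/J$ has stopped. The stepup procedure waits for a test with error probabilities $O(\alpha/\log J)$ and $O(\beta/\log J)$, and at most $\alpha$ and $\beta$. Wald's inequality \eqref{wald} now gives the first two rows of the table in Section~\ref{sec:intro}.
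\end{remark}

\subsection{Arbitrary Procedures}

The following is our main result.

\begin{theorem}\label{thm:main}
Fix $\gamma_1,\gamma_2>0$ with $\gamma_1+\gamma_2<1$. There are constants $c,C>0$, depending only on $\gamma_1,\gamma_2,g,h$, such that the following holds for all $J\ge2$ and $\alpha,\beta\le1/4$. Every valid procedure has
\[
\sup_{P\in\mP}E_PN\ge c\,\{J+L(J\wedge L)\},
\]
and the audit procedure has
\[
\sup_{P\in\mP}E_PN\le C\,\{J+L(J\wedge L)\}.
\]
\end{theorem}

\begin{remark}
The factor $J\wedge L$ is the price of arbitrary dependence. If \eqref{valid} were required only for independent streams, order $J+L$ would suffice. To see this, put $\kappa=\gamma_1\gamma_2/32$ and $u=(\log2+L/J)/\kappa$, and let $A$ be the set rejected by the tests $\test_j(e^{-u},e^{-u})$. Independence gives $P(|A\triangle\mF|>\kappa J)\le2^Je^{-u\kappa J}=e^{-L}$. By Lemmas~\ref{lem:round} and \ref{lem:walk}, the decision $\rho(A)$ then satisfies \eqref{valid} at expected cost $O(J+L)$.
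\end{remark}

The next theorem identifies the leading term under each individual joint distribution.

\begin{theorem}\label{thm:sharp}
Fix $\eps\in(0,1/4)$. There is a constant $C$, depending only on $\eps,g,h$, such that the following holds for all $J\ge2$, $\alpha,\beta\le1/4$, $d_1,d_2$, $\mF\subseteq[J]$, and $P\in\mP(\mF)$. Every procedure that is valid in the sense of \eqref{valid.d} has
\[
E_PN\ge(1-\alpha-\beta-\eps)\,\Phi(|\mF|)-CJ\log(JL),
\]
and the graded audit procedure has
\[
E_PN\le(1+\eps)\,\Phi(|\mF|)+CJ\log(JL).
\]
\end{theorem}

\begin{corollary}\label{cor}
Consider \eqref{valid} with fixed $\gamma_1,\gamma_2\in[0,1)$. Let $\alpha,\beta\to0$ with $L_1/L_2$ bounded away from $0$ and $\infty$, and let $J\log J=o(L^2)$. Take any sequence $P\in\mP(\mF)$, and put $s=|\mF|$. Then the infimum of $E_PN$ over valid procedures is asymptotic to $\Phi(s)$, and so is $E_PN$ for the graded audit procedure. Moreover:
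\begin{enumerate}[(a)]
\item If $J=o(L)$, then
\[
\Phi(s)\sim\min\left\{\frac{d_1(R)L_1}{I_1}+\frac{d_2(J-R)L_2}{I_0}:\ d_1(R)\le s,\ d_2(J-R)\le J-s\right\}.
\]
\item If $L=o(J)$, $\gamma>0$, and $s/J\to\pi\in(\gamma_2,1-\gamma_1)$, then
\[
\Phi(s)\sim\frac{\log^2\alpha}{2I_1|\log(1-\gamma_1)|}+\frac{\log^2\beta}{2I_0|\log(1-\gamma_2)|}.
\]
\end{enumerate}
\end{corollary}

In case (b), the optimal \emph{total} sample size does not depend, to first order, on the number of streams, the proportion of false nulls, or the actual dependence.

\section{Conclusions and Discussion}\label{sec:conc}

Joint control of the FDP and FNP under arbitrary dependence requires no correction for the number of hypotheses. If streams can be paused, it does not even require most streams to be tested at levels comparable to $\alpha$ and $\beta$.

These gains have conditions. The quorum and audit procedures need positive tolerances for both error types, so they do not replace rejective procedures that control only the type~I rate. Both audits need randomization and the ability to resume a stream. Our numerical constants are not tuned, and we do not claim a smaller sample size than Bartroff (2018) at every finite parameter value. The optimality results assume a common pair of simple hypotheses, and the lower bounds in Theorems~\ref{thm:main} and \ref{thm:sharp} use dependence across time as well as across streams. Finally, outside the range of Corollary~\ref{cor} we determine the optimal order among all procedures, but not its constant.

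\section{Proofs and Auxiliary Results}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities permitted in the statement being proved.

\begin{lemma}\label{lem:round}
Let $\kappa=\gamma_1\gamma_2/32$. If $|A\triangle A'|\le\kappa J$, then $\mR=\rho(A)$ satisfies
\[
|\mR\setminus A'|\le\gamma_1|\mR|/4,\qquad|A'\setminus\mR|\le\gamma_2|\mR^c|/4.
\]
\end{lemma}

\begin{proof}
If $|A|\le\gamma_2J/8$, then $\mR=\emptyset$ and $|A'|\le\gamma_2J/8+\kappa J\le\gamma_2J/4$. The case $|A^c|\le\gamma_1J/8$ is symmetric. Otherwise $\mR=A$, and $\kappa J$ is at most both $\gamma_1|A|/4$ and $\gamma_2|A^c|/4$.
\end{proof}

In the model of Section~\ref{sec:ess}, put $(Z_j(n),I^{(j)})=(\Lambda^{(j)}(n),I_1)$ for $j\in\mF$, and $(Z_j(n),I^{(j)})=(-\Lambda^{(j)}(n),I_0)$ for $j\notin\mF$.

\begin{lemma}\label{lem:walk}
Fix $\eps\in(0,1]$. There are constants $\nu,C>0$, depending only on $\eps,g,h$, and nonnegative random variables $Y_j,Y_j'$ with $P(Y_j\ge y)\le e^{-\nu y}$ and $EY_j'\le C$, such that
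\begin{equation}\label{walk}
\frac{nI^{(j)}}{1+\eps}-Y_j\le Z_j(n)\le(1+\eps)nI^{(j)}+Y_j'\qquad\text{for all }n\ge0.
\end{equation}
Consequently, for $j\in\mF$ and all $a,b$,
\begin{equation}\label{tau}
\tau_j(a,b)\le1+(1+\eps)\{\log(1/a)+Y_j\}/I_1.
\end{equation}
For $j\notin\mF$ the same holds with $b$ and $I_0$ in place of $a$ and $I_1$.
\end{lemma}

\begin{proof}
Let $Y_j$ and $Y_j'$ be the smallest values for which \eqref{walk} holds. Since $Ee^{-Z_j(1)}=1$, the function $\psi(\nu)=\log Ee^{-\nu Z_j(1)}$ is finite on $[0,1]$, and its right derivative at zero is $-I^{(j)}$. Choose $\nu>0$ with $\psi(\nu)\le-\nu I^{(j)}/(1+\eps)$ for both types of stream. Then $\exp[\nu\{nI^{(j)}/(1+\eps)-Z_j(n)\}]$ is a supermartingale, and its maximal inequality gives the tail bound for $Y_j$.

A random walk started at zero, with i.i.d.\ increments of mean $-\mu<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\mu)$ (Kingman, 1962). This bounds $EY_j'$. The first inequality in \eqref{walk} gives \eqref{tau}.
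\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:procs}}

In each case we prove the type~I bound. The type~II bound follows by interchanging nulls with alternatives and rejections with acceptances.

\begin{proof}[Proof of Theorem~\ref{thm:quorum}]
Suppose $U_n+W_n\ge(1-\gamma/3)J$. If $U_n<\gamma_2J/3$, then case 2 holds. If $W_n<\gamma_1J/3$, then case 3 holds. Otherwise case 1 holds. Hence $T$ is finite, and more than $\gamma J/3$ of the $\tau_j$ are at least $T$. Therefore
\[
(T-t)^+\le\frac{3}{\gamma J}\sum_j(\tau_j-t)^+.
\]
Summing $N_j\le t+(T-t)^++(\tau_j-t)^+$ over $j$ gives \eqref{quorum.N}.

Let $V$ be the number of $j\in\mT$ whose component test rejects, so that $EV\le Ja$. In case 1 we have $|\mR|\ge\gamma_2J/3$, so $\fdp>\gamma_1$ implies $V>\gamma_1\gamma_2J/3$. In case 2, $\fdp=0$. In case 3,
\[
|\mT|\le V+J-U_T\le V+2\gamma_1J/3,
\]
so $\fdp>\gamma_1$ implies $V>\gamma_1J/3$. Markov's inequality and \eqref{ab} now give
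\[
P(\fdp>\gamma_1)\le P(V>\gamma_1\gamma_2J/3)\le\alpha.\qedhere
\]
\end{proof}

We regard every round of the audit procedure as defined, whether or not it is reached. The Chernoff bounds for a binomial variable $B$ with parameters $m$ and $p$ give
\begin{equation}\label{chernoff}
P(B\le mp_0/2)\le e^{-mp_0/8}\ \text{ if }p\ge p_0,\qquad P(B\ge mp_0/2)\le e^{-mp_0/12}\ \text{ if }p\le p_0/4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
We have $P(A^*\cap\mT\ne\emptyset)\le Je^{-r_0}\le\alpha/2$. If $A^*\cap\mT=\emptyset$ and $\fdp>\gamma_1$, then some round $r<r_0$ passed although $|\mR_r\setminus A^*|>\gamma_1|\mR_r|$.

Condition on all the data, read or unread. This fixes $A^*$ and every $\mR_r$, and leaves the draws uniform. By \eqref{chernoff}, the conditional probability that some such round passes is at most
\[
\sum_{r\ge1}e^{-m_r\gamma_1/8}\le\sum_{r\ge1}e^{-3(L+r)/2}\le\alpha/2.\qedhere
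\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graded}]
Since $d_1(R)\le R$, the fallback in Step 4 can produce a type~I failure only by rejecting a true null. This has probability at most $\alpha/2$.

The quantities in Step 2 depend on the data only through $s=|A|$. Write them as $m(s)$, $q_i(s)$, and $a_i(s)$. Let $E_{s,i}$ be the event that $\test_j(a_i(s),\eta)$ rejects for some $j\in\mT$. Then $P(E_{s,i})\le Ja_i(s)$.

Condition on all the data, and suppose $|\mR_0\setminus\mT|<d_1(R)$. For $i\le m$, the first $i$ draws then avoid $\mT$ with probability at most $q_i$. If the audit passes, then either all $m$ draws avoid $\mT$, or the first draw in $\mT$ is some $j_i$ and $E_{|A|,i}$ occurs. The conditional probability of passing is therefore at most
\[
\frac\alpha4+\sum_{s=0}^J\sum_{i<m(s)}q_i(s)\mathbf 1_{E_{s,i}}.
\]
There are at most $J(J+1)$ terms in the sum, each with expectation at most $J\alpha/\{4(J+1)^3\}$. The display thus has expectation at most $\alpha/2$. Adding the bound for the fallback completes the proof.
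\end{proof}

\subsection{Proof of Theorem~\ref{thm:lock}}

\begin{proof}
Wald's (1947) lower bound states that a sequential test of $h$ against $g$, possibly randomized, has $I_1E_g\tau$ at least the Kullback--Leibler divergence between the laws of its decision under $g$ and under $h$. In particular, if its error probabilities are at most $a$ and $b$, then
\begin{equation}\label{wald}
I_1E_g\tau\ge(1-b)\log(1/a)-\log2.
\end{equation}
The symmetric bound holds under $h$.

Let all $J$ streams be copies of one stream, and let $\tau$ be the time of the first decision of a valid lockstep procedure. Then $N\ge J\tau$. Consider the test that stops at $\tau$ and rejects $h$ if some null is rejected at that time. Under $h$, any rejection makes $\fdp=1$. Under $g$, any acceptance makes $\fnp=1$. So this test has error probabilities at most $\alpha$ and $\beta$, and \eqref{wald} and its counterpart give the lower bound.

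For the upper bound, take $a,b$ from \eqref{ab} and apply \eqref{quorum.N} with
\[
t=1+(1+\eps)\left\{\frac{\log(1/a)}{I_1}\vee\frac{\log(1/b)}{I_0}\right\}.
\]
By \eqref{tau}, $(\tau_j-t)^+\le CY_j$, which has bounded expectation.
\end{proof}

\subsection{Proofs of the Upper Bounds in Theorems~\ref{thm:main} and \ref{thm:sharp}}

\begin{proof}[Upper bound in Theorem~\ref{thm:main}]
For $r<r_0$,
\[
E|A_r\triangle A^*|\le E|A_r\triangle\mF|+E|A^*\triangle\mF|\le2Je^{-r}.
\]
If $|A_r\triangle A^*|\le\kappa J$, then Lemma~\ref{lem:round} and \eqref{chernoff} show that round $r$ fails with conditional probability at most $2e^{-m_r\gamma/12}\le2e^{-r}$. By Markov's inequality, it fails with overall probability at most $(2/\kappa+2)e^{-r}$. Hence every round $r\le r_0$ is reached with probability at most $Ce^{-r}$.

Apply Lemma~\ref{lem:walk} with $\eps=1$. The number of observations required by round $r$ is at most
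\[
K_r=C\sum_j(r+Y_j)+C(J\wedge2m_r)\big(r_0+\max_jY_j\big).
\]
The exponential tails and a union bound give $\|Y_j\|_2\le C$ and $\|\max_jY_j\|_2\le C\log J$ under any dependence. Since $m_r\le CrL$,
\[
\|K_r\|_2\le Cr\{J+(J\wedge L)(L+\log J)\}.
\]
By the Cauchy--Schwarz inequality,
\[
EN\le C\sum_re^{-r/2}\|K_r\|_2\le C\{J+(J\wedge L)(L+\log J)\}.
\]
If $J\le L$, then $\log J\le L$. If $J>L$, then $L\log J\le L^2+\log^2J\le L^2+J$. In both cases $(J\wedge L)\log J\le J+L(J\wedge L)$, as required.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:sharp}]
Let $B$ be the event that $A\ne\mF$ or an audit fails. We have $P(A\ne\mF)\le J\eta$. Consider the audits prescribed for the nonrandom set $\mF$. They select at most $J$ tests independently of the data, and each gives the wrong answer with probability at most $\eta$. Therefore
\[
P(B)\le2J\eta=2/(1+L)^2.
\]
All levels used by the procedure are at least $e^{-L}/\{4(J+1)^3(1+L)^2\}$. So \eqref{tau} gives $\|N\|_2\le CJ(L+\log J)$, and by the Cauchy--Schwarz inequality $E(N\mathbf 1_B)\le CJ\log(JL)$.

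Off $B$, Step 4 takes no observations, and Step 1 takes at most $C\sum_j\{\log(JL)+Y_j\}$. The streams audited in Step 2 are distinct members of $\mF$, and
\[
\log(1/a_i)\le(L_1+\log q_i)^++\log\{4(J+1)^3\}.
\]
By \eqref{tau}, with $s=|\mF|$ and $R=R(s)$, Step 2 takes at most
\[
(1+\eps)\Psi(R\wedge s,d_1(R),L_1)/I_1+C\sum_j(\log J+Y_j)
\]
observations. The symmetric bound holds for Step 3. Adding these bounds and taking expectations proves the claim.
\end{proof}

\subsection{Proofs of the Lower Bounds in Theorems~\ref{thm:main} and \ref{thm:sharp}}

For a given procedure, define the \emph{depth} of stream $j$ by
\[
\lambda_j=\max_{0\le n\le N_j}Z_j(n)\ge0.
\]
The first lemma shows that any number of null streams can jointly imitate alternative streams up to depth $u$, at a single cost of $e^{-u}$ in probability.

\begin{lemma}\label{lem:couple}
Let $P\in\mP(\mF)$, $S\subseteq\mF$, and $u\ge0$. There is $Q\in\mP(\mF\setminus S)$ such that, for every procedure and every family $\mathcal E$ of subsets of $[J]$,
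\[
Q(\mR\in\mathcal E)\ge e^{-u}P(\mR\in\mathcal E,\ \lambda_j\le u\text{ for all }j\in S).
\]
\end{lemma}

\begin{proof}
For $x=(x_1,\ldots,x_n)$, put $w_n(x)=e^{-u}\prod_{i\le n}g(x_i)/h(x_i)$ if all partial log-likelihood ratios of $x$ are at most $u$, and $w_n(x)=0$ otherwise. Then $0\le w_n\le1$.

Draw the array $X$ from $P$, and toss one independent coin with probability $e^{-u}$ of heads. We construct a new array $\widetilde X$, leaving the streams outside $S$ unchanged. Fix $j\in S$ and suppress it from the notation. Let $E_n$ be the event that the coin shows heads and $\Lambda(i)\le u$ for all $i\le n$. On $E_n$, set $\widetilde X_n=X_n$. Off $E_n$, use fresh randomness to draw $\widetilde X_n$ from the density proportional to
\begin{equation}\label{resid}
z\mapsto h(z)\{1-w_n(\widetilde X_1,\ldots,\widetilde X_{n-1},z)\},
\end{equation}
choosing arbitrarily if this function integrates to zero.

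We show by induction that $(\widetilde X_1,\ldots,\widetilde X_n)$ has density $h^{\otimes n}$. The events $E_n$ decrease, so on $E_n$ this vector equals $(X_1,\ldots,X_n)$ and has subprobability density $h^{\otimes n}w_n$. By the induction hypothesis and subtraction, its first $n-1$ coordinates have, on $E_n^c$, the subprobability density
\[
h^{\otimes(n-1)}(x)\left\{1-\int w_n(x,z)h(z)\,dz\right\},
\]
where the integral is with respect to the dominating measure. The factor in braces is the normalizing constant of \eqref{resid}. Hence on $E_n^c$ the whole vector has subprobability density $h^{\otimes n}(1-w_n)$. The two parts add to $h^{\otimes n}$.

The law $Q$ of $\widetilde X$ therefore belongs to $\mP(\mF\setminus S)$. Run the procedure on both arrays with the same seed. Suppose the coin shows heads and the run on $X$ has $\lambda_j\le u$ for all $j\in S$. Then every observation read in that run is the same in both arrays, so the two runs coincide. The coin is independent of the run on $X$, which gives the inequality.
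\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\eps\in(0,1/4)$ and put $\Delta_i=1+\log\{(J+1)(L_i+1)/\eps\}$. For every procedure valid in the sense of \eqref{valid.d}, and every $P\in\mP(\mF)$ with $|\mF|=s$,
\[
(1+\eps)E_PN\ge(1-\alpha-\beta-2\eps)\,\Phi(s;L_1-\Delta_1,L_2-\Delta_2)-CJ,
\]
where $C$ depends only on $\eps,g,h$.
\end{lemma}

\begin{proof}
Run the procedure under $P$. Let $G$ be the event that neither failure in \eqref{valid.d} occurs, so $P(G)\ge1-\alpha-\beta$. Define
\[
R=|\mR|,\quad n=|\mR\cap\mF|,\quad d=d_1(R),\quad B_u=\{j\in\mF:\lambda_j>u\},\quad M_u=|B_u|.
\]
On $G$ we have $d\le n\le R\wedge s$. We first show that, for each fixed $u\ge0$,
\begin{equation}\label{key}
E_P\{\mathbf 1_G\,q_{M_u}(n,d)\}\le(J+1)\alpha e^u.
\end{equation}

For each $S\subseteq\mF$, apply Lemma~\ref{lem:couple} to the family of decisions that are type~I failures when the false nulls are $\mF\setminus S$. Validity gives
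\begin{equation}\label{eachS}
P\big(|\mR\cap(\mF\setminus S)|<d,\ S\cap B_u=\emptyset\big)\le\alpha e^u.
\end{equation}
We average this over a random $S$, independent of the run. Draw $p$ uniformly from $(0,1)$, and include each member of $\mF$ in $S$ independently with probability $p$.

Fix a run in $G$ with $d\ge1$; runs with $d=0$ contribute nothing to \eqref{key}. Put
\[
k=n-d+1,\qquad K=(\mR\cap\mF)\cup B_u,\qquad n'=|K|\ge n.
\]
The event in \eqref{eachS} occurs whenever $S\cap K$ has exactly $k$ elements, none of them in $B_u$. The size of $S\cap K$ is uniform on $\{0,\ldots,n'\}$, and given its size, the set is uniformly distributed. The probability of this occurrence is therefore
\[
\frac1{n'+1}\prod_{l=0}^{k-1}\Big(1-\frac{M_u}{n'-l}\Big)^+\ge\frac1{J+1}\prod_{l=0}^{k-1}\Big(1-\frac{M_u}{n-l}\Big)^+=\frac{q_{M_u}(n,d)}{J+1}.
\]
For the equality, the last product is zero if $M_u\ge d$, and otherwise equals $\binom{n-M_u}{k}/\binom nk=\binom{d-1}{M_u}/\binom n{M_u}$. This proves \eqref{key}.

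Multiply \eqref{key} by $e^{L_1-u}$, sum over the integers $0\le u\le L_1$, and apply Markov's inequality. On $G$, outside an event of probability at most $\eps$, we obtain
\begin{equation}\label{allu}
L_1-\Delta_1+\log q_{M_u}(n,d)\le u-1
\end{equation}
for all these $u$. For integers $u>L_1$, inequality \eqref{allu} holds trivially.

Order the depths of the streams in $\mF$ as $\lambda_{(1)}\ge\cdots\ge\lambda_{(s)}$. For $0\le i<d$, take $u=\lceil\lambda_{(i+1)}\rceil$. Then $M_u\le i$, so $q_i(n,d)\le q_{M_u}(n,d)$, and \eqref{allu} gives
\[
\lambda_{(i+1)}\ge\{L_1-\Delta_1+\log q_i(n,d)\}^+.
\]
Summing over $i$ and using the monotonicity of $\Psi$ in $n$,
\[
\sum_{j\in\mF}\lambda_j\ge\Psi(R\wedge s,d_1(R),L_1-\Delta_1).
\]
The same argument with $g$ and $h$ interchanged bounds $\sum_{j\notin\mF}\lambda_j$ by the corresponding type~II term. Thus, with probability at least $1-\alpha-\beta-2\eps$,
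\[
\sum_j\lambda_j/I^{(j)}\ge\Phi(s;L_1-\Delta_1,L_2-\Delta_2).
\]
By \eqref{walk}, the nonnegative left side is always at most $(1+\eps)N+\sum_jY_j'/I^{(j)}$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:sharp}]
We have $\Psi(n,d,x-\Delta)\ge\Psi(n,d,x)-d\Delta$ for $\Delta\ge0$, and $d_1(R)+d_2(J-R)\le J$. Hence
\[
\Phi(s;L_1-\Delta_1,L_2-\Delta_2)\ge\Phi(s)-CJ\log(JL).
\]
Now apply Lemma~\ref{lem:lower} with $\eps/3$ in place of $\eps$.
\end{proof}

We need one estimate of $\Psi$. Suppose $1\le d\le n$ and $d\ge(1-\gamma')n$ for some $\gamma'\in[0,1)$, and put $\ell=\log\{2/(1-\gamma')\}$. For $i\le d/2$, every factor in \eqref{q} is at least $e^{-\ell}$. So for $x>0$, each term of $\Psi(n,d,x)$ with $i\le\min\{d/2,x/(2\ell)\}$ is at least $x/2$. Therefore
\begin{equation}\label{Psi.low}
\Psi(n,d,x)\ge\frac x4\min\{d,x/\ell\}.
\end{equation}

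\begin{proof}[Lower bound in Theorem~\ref{thm:main}]
Fix a valid procedure and put $\mathcal N=\sup_PE_PN$. We first show that $\mathcal N\ge cJ$.

Let $\pi=\gamma_2/(\gamma_1+\gamma_2)$. Place each $j$ in $\mF$ independently with probability $\pi$, and generate independent streams. Let $K$ be the number of streams never read. Among these streams, let $V$ count the false rejections and $V'$ the false acceptances, and set
\[
W=\frac{V}{1-\pi}+\frac{V'}{\pi}.
\]
Given the seed and the observations read, the unread streams still belong to $\mF$ independently with probability $\pi$. So $W$ has conditional mean $K$ and conditional variance at most $CJ$.

By validity, with probability at least $1/2$,
\[
W\le\frac{\gamma_1|\mR|}{1-\pi}+\frac{\gamma_2|\mR^c|}{\pi}=(\gamma_1+\gamma_2)J.
\]
Put $\zeta=(1-\gamma_1-\gamma_2)/2>0$. By Chebyshev's inequality, $P(K-W>\zeta J)\le1/4$ once $J$ exceeds a constant $J_0$. Then $N\ge J-K\ge\zeta J$ with probability at least $1/4$, and so $\mathcal N\ge\zeta J/4$.

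For $J\le J_0$, note that the event $\{N=0\}$ and the decision on it depend only on the seed. A nonempty $\mR$ is a type~I failure when $\mF=\emptyset$, and an empty $\mR$ is a type~II failure when $\mF=[J]$. Hence $P(N=0)\le\alpha+\beta\le1/2$, and $\mathcal N\ge1/2$. This proves $\mathcal N\ge cJ$ for all $J$.

It remains to show that $\mathcal N\ge cL(J\wedge L)$. By symmetry, assume $L=L_1$. Take $\eps=1/8$ in Lemma~\ref{lem:lower}. There is an absolute constant $L_0$ such that $\Delta_1\le L/2$ whenever $L\ge L_0$ and $J\le L^2$. If $L<L_0$ or $J>L^2$, the bound $\mathcal N\ge cJ$ already suffices. Otherwise take $\mF=[J]$. Only $R=J$ gives a finite value in \eqref{Phi}, so Lemma~\ref{lem:lower} and \eqref{Psi.low} yield
\[
\mathcal N\ge cL(J\wedge L)-CJ.
\]
Since $J$ is at most a constant multiple of $\mathcal N$, the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

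\begin{proof}
One of $R$ and $J-R$ is at least $J/2$, so \eqref{Psi.low} gives $\Phi(s)\ge cL(J\wedge L)$ uniformly in $s$. Also $J\log(JL)=o\{L(J\wedge L)\}$. This is immediate when $J\le L$, and follows from $J\log J=o(L^2)$ when $J>L$. Theorem~\ref{thm:sharp}, with $\eps$ arbitrarily small, proves the first assertion.

For (a), if $i<d\le n\le J$, then $q_i(n,d)\ge1/\binom n{d-1}\ge2^{-J}$. Thus
\[
d(x-J\log2)\le\Psi(n,d,x)\le dx.
\]
The constraints in (a) describe exactly those $R$ that give a finite value in \eqref{Phi}, and (a) follows.

For (b), these constraints imply $R\le s/(1-\gamma_1)$ and $J-R\le(J-s)/(1-\gamma_2)$. Hence $R$ and $J-R$ are both eventually at least $cJ$.

Put $\ell_1=|\log(1-\gamma_1)|$. Every factor of $q_i(R,d_1(R))$ is at most $1-\gamma_1$, so only indices $i<L_1/\ell_1$ contribute to $\Psi(R,d_1(R),L_1)$. These indices are eventually below $d_1(R)$, and for them each factor equals $(1-\gamma_1)\{1+O(L/J)\}$. Thus $\log q_i=-i\ell_1+o(L)$, and
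\[
\Psi(R,d_1(R),L_1)\sim\frac{L_1^2}{2\ell_1}
\]
uniformly over $cJ\le R\le J$. The same calculation applies to the type~II term. Replacing $R$ by $R\wedge s$ in the first argument of $\Psi$, or $J-R$ by $(J-R)\wedge(J-s)$, can only increase it. Neither replacement changes anything when $R=s$. This proves (b).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aziz, M., Anderton, J., Kaufmann, E., and Aslam, J. (2018). Pure exploration in infinitely-armed bandit models with fixed-confidence. In \emph{Algorithmic Learning Theory}.

Bartroff, J. (2018). Multiple hypothesis tests controlling generalized error rates for sequential data. \emph{Statistica Sinica} 28, 363--398. arXiv:1406.5933.

De, S.~K. and Baron, M. (2015). Sequential tests controlling generalized familywise error rates. \emph{Statistical Methodology} 23, 88--102.

Dodge, H.~F. and Romig, H.~G. (1929). A method of sampling inspection. \emph{Bell System Technical Journal} 8, 613--631.

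F\"ollmer, H. (1972). The exit measure of a supermartingale. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 21, 154--166.

Goeman, J.~J., Hemerik, J., and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Annals of Statistics} 49, 1218--1238.

Guo, W., He, L., and Sarkar, S.~K. (2014). Further results on controlling the false discovery proportion. \emph{Annals of Statistics} 42, 1070--1101.

Hankin, M. and Bartroff, J. (2024). Sequential FDR and pFDR control under arbitrary dependence, with application to pharmacovigilance database monitoring. arXiv:2406.01218.

He, X. and Bartroff, J. (2021). Asymptotically optimal sequential FDR and pFDR control with (or without) prior information on the number of signals. \emph{Journal of Statistical Planning and Inference} 210, 87--99.

Hommel, G. and Hoffmann, T. (1988). Controlled uncertainty. In \emph{Multiple Hypotheses Testing}, 154--161. Springer.

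Jamieson, K. and Jain, L. (2018). A bandit approach to multiple testing with false discovery control. arXiv:1809.02235.

Karnin, Z. (2016). Verification based solution for structured MAB problems. In \emph{Advances in Neural Information Processing Systems} 29.

Kingman, J.~F.~C. (1962). Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 315--324.

Lehmann, E.~L. and Romano, J.~P. (2005). Generalizations of the familywise error rate. \emph{Annals of Statistics} 33, 1138--1154.

Lin, Z., Ma, W., Ren, Z., and Wei, Y. (2026). Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.

Liu, J. and Song, Y. (2026). Sequential multiple testing: A second-order asymptotic analysis. arXiv:2603.04685.

Romano, J.~P. and Shaikh, A.~M. (2006a). On stepdown control of the false discovery proportion. \emph{IMS Lecture Notes--Monograph Series} 49, 33--50.

Romano, J.~P. and Shaikh, A.~M. (2006b). Stepup procedures for control of generalizations of the familywise error rate. \emph{Annals of Statistics} 34, 1850--1873.

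Roy, R., De, S.~K., and Bhandari, S.~K. (2023). Large-scale adaptive multiple testing for sequential data controlling false discovery and nondiscovery rates. arXiv:2306.05315.

Song, Y. and Fellouris, G. (2019). Sequential multiple testing with generalized error control: An asymptotic optimality theory. \emph{Annals of Statistics} 47, 1776--1803.

Stark, P.~B. (2008). Conservative statistical post-election audits. \emph{Annals of Applied Statistics} 2, 550--581.

Vovk, V. and Wang, R. (2023). Confidence and discoveries with e-values. \emph{Statistical Science} 38, 329--354.

Wald, A. (1947). \emph{Sequential Analysis}. Wiley.

Xu, Z., Wang, R., and Ramdas, A. (2021). A unified framework for bandit multiple testing. In \emph{Advances in Neural Information Processing Systems} 34.
\par}

\end{document}
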